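# Field Reconstruction in Sensor Networks with Nonuniform Sampling: Spectral Density, Convergence Rates and a One-Dimensional Local Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a $d$-dimensional field with $n^d$ harmonics is estimated from $m\asymp n^d$ i.i.d. sampling points, the error is governed by the spectrum of $VV^H$, where $V$ is a $d$-fold Vandermonde matrix. For continuous sampling densities, Nordio and Chiasserini expressed the limiting spectral density as a mixture of rescaled copies of the one for uniform sampling. We extend this formula to every sampling law, with almost sure convergence. We prove that the limit does have a density on $(0,\infty)$, which is at most $C/z$ and, unless the sampling law is purely singular, is positive almost everywhere.

We then study finite matrices, outside a polynomially small neighborhood of zero. For nonuniform piecewise constant sampling densities with Lipschitz interfaces, the root mean square Kolmogorov distance to the limit is $n^{-\min(1,d/2)+o(1)}$. For $d=1$ and step densities, the formula holds on intervals containing only polylogarithmically many eigenvalues. For $d=1$ and densities whose square root has bounded variation, we prove a functional central limit theorem on compact subintervals of $(0,\infty)$.

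## I. Introduction

A wireless sensor network monitors a physical field by forwarding point measurements to a sink. The measurements that arrive are seldom spread evenly: obstacles leave holes in the coverage, and packet losses depend on location. With linear minimum mean square error (LMMSE) filtering, the effect of this irregularity is determined by the eigenvalues of $VV^H$, where $V$ is the sampling matrix.

Nordio and Chiasserini [1] reduced the limiting spectral distribution (LSD) for a continuous sampling density to the LSD for uniform sampling. Their argument compares moments. It does not show that the spectral densities in the formula exist as functions, and it gives no error bound for a finite network.

We strengthen their theorem in four ways, for $n^d/m$ bounded away from zero and infinity.

1. In every dimension, the formula holds almost surely for every sampling law, and the LSD has a density on $(0,\infty)$.
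2. In every dimension, we bound the error of the distribution function away from zero. The exponent is optimal for nonuniform piecewise constant densities with Lipschitz interfaces.
3. For $d=1$ and step densities, we prove a local law down to intervals with polylogarithmically many eigenvalues.
4. For $d=1$ and densities whose square root has bounded variation, the error on compact subintervals of $(0,\infty)$ has a Gaussian limit at scale $n^{-1/2}$.

Section II discusses earlier work, Section III gives the model, and Section IV collects definitions and tools. The results are stated in Section V and applied in Section VI. Section VII concludes, and the appendices contain the proofs.

## II. Related Work

Nordio, Chiasserini and Viterbo [2] computed the limiting moments for uniform sampling in $d$ dimensions. For $d=1$, Ryan and Debbah treated continuous sampling densities [3] and proved almost sure convergence of the moments [4]. Tucci and Whiting [5] showed that these moments determine a measure, and extended the moment formula to certain unbounded densities. Extreme eigenvalues are studied in [5], [6]. We know of no published proof of absolute continuity, a Kolmogorov rate, or a local law for this ensemble.

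Upper and lower bounds on a density of states go back to Wegner [7]. Sen and Virág [8] proved that the LSD of Toeplitz matrices with independent entries has a bounded density. Such arguments average over a random parameter in which the matrix is monotone. Moving a sensor leaves the trace of $VV^H$ unchanged, so sensor positions offer no such parameter. We compare nested matrices of different sizes instead.

Several of our tools have precedents.

- Almost additivity of eigenvalue counts is a standard route to the integrated density of states [9], [10].
- Karnik et al. [11] showed that the sinc and Dirichlet matrices on a regular grid differ by a matrix of small numerical rank. We prove a version for arbitrary points, using dyadic expansions as in the fast multipole method [12].
- The truncation in Appendix D was suggested by the Derrida–Retaux recursion [13].
- The conditioning argument in Appendix E is classical; see [14].

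## III. Network Model

Let $\mathcal H=[0,1)^d$, viewed as a torus. The sink receives samples at i.i.d. points $x_1,\dots,x_m$ with law $\mu=f\,dx+\mu_s$, where $\mu_s$ is singular. Put $\mathcal A=\{f>0\}$, $\beta_n=n^d/m$, and
$$V_{\xi,q}=m^{-1/2}e^{-2\pi i\,\xi\cdot x_q},\qquad \xi\in\{0,\dots,n-1\}^d .$$
Let $\nu_n$ be the empirical eigenvalue distribution of $VV^H$, and let $F_n$ be its distribution function.

As in [1], the sink observes $\beta_n^{-1/2}V^H\mathbf a$ in white noise. The field spectrum $\mathbf a$ is white and the signal-to-noise ratio is $\gamma$. Given the sampling points, the normalized LMMSE error is
$$\mathrm{MSE}_n(\gamma)=\int\frac{\nu_n(dz)}{1+\gamma z/\beta_n}.\tag{1}$$

## IV. Preliminaries

### A. Useful definitions

For $y\in\mathbb R^d$ and a finite multiset $X\subset\mathbb R^d$, put
$$u_y=n^{-d/2}\big(e^{-2\pi i\,\xi\cdot y/n}\big)_\xi,\qquad T_X=\sum_{y\in X}u_yu_y^H .$$
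Then $\|u_y\|=1$ and $\int_{[0,n)^d}u_yu_y^H\,dy=I$. For $X=\{nx_q\}$ we have $VV^H=\beta_nT_X$.

**Definition 4.1.** Let $X$ be a Poisson process of constant intensity $\rho\ge0$ on $[0,n)^d$. We denote by $\sigma_\rho$ the weak limit of the mean eigenvalue distribution of $T_X$, which exists by Lemma A.2. For Borel sets $B$, let
$$\nu_{\beta,f}(B)=\int_{\mathcal H}\sigma_{f(x)/\beta}(B/\beta)\,dx .$$

**Definition 4.2.** For $L\ge2$, $\mathcal T_L$ is the set of $L$-Lipschitz functions $\phi:\mathbb R\to[0,1]$ that vanish on $(-\infty,0]$ and have total variation at most 2. A *ramp* rises linearly from 0 to 1 on an interval and is constant on either side. We write $\sigma(\phi)=\int\phi\,d\sigma$.

### B. Previous results

For a continuous sampling density $f$, Theorem 5.2 of [1] gives the LSD in the form
$$(1-|\mathcal A|)\,\delta(z)+\int_{\mathcal A}\frac1{f(x)}\,p_{\beta/f(x),1}\Big(\frac z{f(x)}\Big)dx,\tag{2}$$
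where $p_{\beta,1}$ stands for the LSD under uniform sampling. As a measure, (2) is $\nu_{\beta,f}$.

We use the following standard facts, with $\phi\in\mathcal T_L$.

**(F1)** By interlacing, a Hermitian perturbation of rank $r$ changes $\operatorname{Tr}\phi$ by at most $2r$. Deleting a row and the matching column changes it by at most 2. By Weyl's inequality, a Hermitian perturbation of an $M\times M$ matrix with entries bounded by $\varepsilon$ changes it by at most $L\varepsilon M^2$.

**(F2)** Let $X=\{nx_q\}$. By (F1) and McDiarmid's inequality, $\operatorname{Tr}\phi(T_X)$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(8m)}$. Replacing $m$ by a Poisson variable of mean $m$ changes that mean by at most $2\sqrt m$. Conversely, the original sample is the Poisson sample conditioned on $|X|=m$, an event of probability at least $c/\sqrt m$.

**(F3)** Let $\zeta_i$ be independent and $W=\sum(\zeta_i-\mathbb E\zeta_i)$. If $|\zeta_i|\le b$ and $\sum\mathbb E\zeta_i^2\le v$, then $|W|\le C(\sqrt{vu}+bu)$ with probability at least $1-2e^{-u}$ (Bernstein). For $p\ge2$, $\|W\|_p^2\le C_p\sum\|\zeta_i\|_p^2$ (Marcinkiewicz–Zygmund).

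**(F4)** For a Poisson process of intensity $\rho(\cdot)$, put $\mathsf D_y\Psi=\Psi(X\cup\{y\})-\Psi(X)$. The Mecke formula and the Poincaré inequality [15] give
$$\operatorname{Cov}\Big(\Psi,\sum_{y\in X}g(y)\Big)=\int g\,\mathbb E[\mathsf D_y\Psi]\,\rho\,dy,\qquad \operatorname{Var}\Psi\le\int\mathbb E[(\mathsf D_y\Psi)^2]\,\rho\,dy .$$
The laws $P,\tilde P$ of Poisson processes with intensities $\rho,\tilde\rho$ have Hellinger affinity $\int\sqrt{dP\,d\tilde P}=\exp\big(-\frac12\int(\sqrt\rho-\sqrt{\tilde\rho})^2\big)$.

## V. Vandermonde Matrices with Arbitrary Phase Distribution

We first remove all assumptions on $\mu$ and show that (2) is an identity between functions on $(0,\infty)$.

**Theorem 5.1.** *Let $d\ge1$, let $\mu$ be any probability measure on $\mathcal H$, and let $\beta_n\to\beta\in(0,\infty)$.*

*(i) Almost surely, $\nu_n\to\nu_{\beta,f}$ weakly.*

*(ii) On $(0,\infty)$ the measure $\nu_{\beta,f}$ is absolutely continuous, with density*
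$$p_{\beta,f}(z)=\int_{\mathcal A}\frac1{f(x)}\,p_{\beta/f(x),1}\Big(\frac z{f(x)}\Big)dx\ \le\ \frac{|\mathcal A|+1/\beta}{z}.$$

*(iii) If $|\mathcal A|>0$, then $p_{\beta,f}(z)>0$ for almost every $z>0$.*

*Proof:* See Appendix B. ∎

In the rest of this section $\mu_s=0$. We fix $A\ge d$ and assume $n\ge2$ and $1/A\le\beta_n\le A$. We write $\nu=\nu_{\beta_n,f}$, denote its distribution function by $F$, and set
$$\Delta_n=\sup_{z\ge n^{-A}}|F_n(z)-F(z)| .$$
For a partition $\mathcal P$ of $\mathcal H$ into dyadic cubes, let $f_{\mathcal P}$ be the function obtained by averaging $f$ over each cube, and let $w(\mathcal P)=\sum_{Q\in\mathcal P}\operatorname{side}(Q)^{d-1}$.

**Theorem 5.2.** *Let $f$ be any density, and let all cubes of $\mathcal P$ have side at least $(\log n)/n$. With probability at least $1-n^{-A}$,*
$$\Delta_n\le C_{d,A}\left(\frac{w(\mathcal P)\log^2n}{n}+\|f-f_{\mathcal P}\|_1+\sqrt{\frac{\log n}{n^d}}\right).$$

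*Proof:* See Appendix C. ∎

We call $f$ *piecewise constant* if it takes finitely many values and is locally constant outside a set that meets $O(2^{j(d-1)})$ dyadic cubes of side $2^{-j}$. Finitely many Lipschitz interfaces satisfy this condition.

**Corollary 5.1.** *Fix $f$. With probability at least $1-n^{-A}$,*
$$\Delta_n=\begin{cases}O\big(n^{-1}\log^3n+n^{-d/2}\sqrt{\log n}\big)&\text{if $f$ is piecewise constant},\\[2pt] O\big(n^{-1/2}\log n\big)&\text{if $f$ has bounded variation}.\end{cases}$$
*If $f$ is piecewise constant and not uniform, then $(\mathbb E\Delta_n^2)^{1/2}=n^{-\min(1,d/2)+o(1)}$.*

*Proof:* See Appendix C. ∎

For $d=1$, these bounds say nothing about intervals with fewer than $\sqrt n$ eigenvalues. The next theorem reaches much shorter intervals.

**Theorem 5.3.** *Let $d=1$ and $f\le A$. Let $g:[0,1)\to[0,A]$ be any step function with at most $k$ steps. With probability at least $1-n^{-A}$, all intervals $I\subset[n^{-A},\infty)$ satisfy*
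$$\Big|\sqrt{n\nu_n(I)}-\sqrt{n\nu(I)}\Big|\le C_A\log^2n\,\Big(\log n+k+n\|\sqrt f-\sqrt g\|_2^2\Big)^{1/2}.$$

*Proof:* See Appendix D. ∎

For a fixed step density we may take $g=f$. The number of eigenvalues in $I$ is then
$$n\nu(I)+O\Big(\sqrt{n\nu(I)\log^5n}+\log^5n\Big).$$
The relative error vanishes once $n\nu(I)\gg\log^5n$. Since counts are integers, this scale is optimal up to the logarithmic factor.

**Corollary 5.2.** *Let $d=1$, $m=\lfloor n/\beta\rfloor$ and $\eta_n\to0$. Assume either that $f$ is a step function and $\eta_n\gg n^{-1}\log^5n$, or that $\sqrt f$ has bounded variation and $\eta_n\gg n^{-2/3}\log^4n$. Then almost surely*
$$\nu_n([z,z+\eta_n])/\eta_n\to p_{\beta,f}(z)\quad\text{for almost every }z>0 .$$

*Proof:* A function of bounded variation is within $O(1/k)$, almost everywhere, of a step function with $k$ steps. In the second case we therefore apply Theorem 5.3 with $k\asymp n^{1/3}$. By (5) and (8) below, replacing $\beta_n$ by $\beta$ changes $\nu(I)$ by $O(1/n)$. Take $A\ge2$ and use the Borel–Cantelli lemma and Lebesgue's differentiation theorem. ∎

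The fluctuations around (2) obey a mixture formula of their own. It involves a function $c(\rho;s,t)$, defined in (15), that does not depend on $f$ or $\beta$.

**Theorem 5.4.** *Let $d=1$, let $\sqrt f$ have bounded variation, and let $\beta_n\to\beta$. On every compact interval $K\subset(0,\infty)$, the process $\sqrt n\,(F_n-F)$ converges in law, in the Skorokhod space, to a continuous centered Gaussian process. Its covariance is*
$$\bar c(z,z')-\beta\,\bar c(z,0)\,\bar c(z',0),\qquad \bar c(z,z')=\int_0^1c\Big(\frac{f(x)}\beta;\frac z\beta,\frac{z'}\beta\Big)dx .$$
*The limiting variance does not vanish identically on any interval of positive length.*

*Proof:* See Appendix E. ∎

## VI. Field Reconstruction in Networks of Finite Size

Let $\mathrm{MSE}_\infty(\gamma)$ be (1) with $\nu_{\beta_n,f}$ in place of $\nu_n$. This is the approximation used in [1]. By Theorem 5.1, it is asymptotically exact at each fixed $\gamma$, for every sampling law. In particular, sensors confined to a null set, such as a road in a planar region, do not lower the limiting error.

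In the setting of Theorem 5.2, integration by parts writes (1) as the integral of $F_n$ against a probability density bounded by $\gamma/\beta_n$. Hence
$$\sup_{0<\gamma\le n^{A-1}}|\mathrm{MSE}_n(\gamma)-\mathrm{MSE}_\infty(\gamma)|\le\Delta_n+A/n .$$
This bound applies to a single random deployment, at all signal-to-noise ratios up to a given power of $n$. We apply it to the two planar scenarios of [1].

### A. Fading channel

The received samples have a truncated Gaussian density, which has bounded variation. With probability at least $1-n^{-A}$, the error of the asymptotic formula is $O(n^{-1/2}\log n)$.

### B. Contention-based access and coverage holes

The density is constant on each traffic area and zero on the holes. If their boundaries are Lipschitz, the error is $O(n^{-1}\log^3n)=O(m^{-1/2}\log^3m)$, with the same probability.

## VII. Conclusion

The mixture formula of [1] holds for every i.i.d. deployment and describes a true density on $(0,\infty)$. Under the regularity assumptions above, we obtained its rate of convergence and, for $d=1$, a local law and Gaussian fluctuations.

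We do not address the size of the atom at zero or the continuity of the density. We also do not claim that our rates are optimal for smooth densities when $d\ge2$, or for uniform sampling when $d\ge3$.

## Appendix A: Almost Additivity

Let $\operatorname{sinc}v=\sin(\pi v)/(\pi v)$. Let $S[X]$ be the matrix with entries $\prod_a\operatorname{sinc}(y_a-y'_a)$, for $y,y'\in X$. For $\phi\in\mathcal T_L$ and a box $Q$, put
$$H(Q)=\operatorname{Tr}\phi(S[X\cap Q]).$$
Thus $0\le H(Q)\le|X\cap Q|$. The constants in (3), (4) and (6) depend only on $d$.

**Lemma A.1.** *Let $Q$ be a cube of side $\ell\le L$ containing $M$ points of $X$. Divide each side into $k$ intervals, producing boxes $Q_i$. Then*
$$\Big|H(Q)-\sum_iH(Q_i)\Big|\le Ck(\ell+k\log L)^{d-1}\log^2L+M^2/L^2.\tag{3}$$
*If $X\subset Q=[0,n)^d$, then*
$$|\operatorname{Tr}\phi(T_X)-H(Q)|\le C(n+\log L)^{d-1}\log^2L+M^2/L^2.\tag{4}$$

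*Proof:* Put $\varepsilon=c_dL^{-3}$ with $c_d$ small. Say that a kernel has $\varepsilon$-rank at most $r$ if it is uniformly within $\varepsilon$ of a sum of $r$ products $a(u)b(v)$. We need three facts in one variable.

(a) On $J\times J$ with $|J|=\ell$, the kernel $\operatorname{sinc}(u-v)$ has $\varepsilon$-rank $O(\ell+\log L)$. Indeed, its Taylor polynomial of degree less than $p$ has rank at most $p$ and error at most $(\pi\ell)^p/p!$.

(b) On $[b-L,b]\times[b,b+L]$, it has $\varepsilon$-rank $O(\log^2L)$. After a reflection, the kernel is $\operatorname{sinc}(u+v)$ on $[0,L]^2$. On $[0,1)^2$ use a Taylor polynomial. Each of the $O(\log L)$ regions $2^j\le\max(u,v)<2^{j+1}$ consists of two rectangles, on which
$$\frac1{u+v}=2^{-j-2}\sum_{p\ge0}\big(1-2^{-j-2}(u+v)\big)^p$$
with ratio at most $3/4$. Keep $O(\log L)$ terms and multiply by the rank-two kernel $\pi^{-1}\sin\pi(u+v)$.

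(c) Let $D_n(v)=\sin(\pi v)/(n\sin(\pi v/n))$. On $[0,n)^2$, the kernel $(D_n-\operatorname{sinc})(u-v)$ has $\varepsilon$-rank $O(\log^2L)$. To see this, subtract from $1/\sin\pi w$ its poles at $0,\pm1$. This gives
$$D_n(v)=\operatorname{sinc}v-(-1)^n\big[\operatorname{sinc}(v-n)+\operatorname{sinc}(v+n)\big]+\frac{\sin\pi v}{n}\,h(v/n),$$
where $h$ is a fixed function holomorphic in $|w|<2$. The bracket is covered by (b), and the Taylor series of $h$ converges geometrically on $[-1,1]$.

For (3), restrict each one-variable factor to pairs lying in the same interval. By (a), the restricted kernel has $\varepsilon$-rank $O(\ell+k\log L)$. The removed part is supported on $2(k-1)$ disjoint rectangles of type (b). Replace the $d$ factors one at a time. Ranks multiply, and errors add up to a factor depending on $d$. Thus $S[X\cap Q]-\bigoplus_iS[X\cap Q_i]$ is entrywise within $L^{-3}$ of a matrix of rank $O(k(\ell+k\log L)^{d-1}\log^2L)$. Take Hermitian parts and apply (F1).

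For (4), the Gram matrix of the vectors $u_y$ has the same nonzero eigenvalues as $T_X$. After conjugation by a diagonal unitary matrix, its entries are $\prod_aD_n(y_a-y'_a)$. Replace these factors one at a time, using (a), (c) and the fact that $D_n(u-v)$ has rank $n$. ∎

**Lemma A.2.** *The probability measure $\sigma_\rho$ exists, has mean at most $\rho$, and satisfies*
$$|\sigma_\rho(\phi)-\sigma_{\rho'}(\phi)|\le2|\rho-\rho'|.\tag{5}$$
*If $X$ is Poisson of intensity $\rho$, and $Q$ is a cube of side $\ell$ with $\max(\ell,\rho\ell^d)\le L$, then*
$$|\mathbb EH(Q)-\ell^d\sigma_\rho(\phi)|\le C(\ell+\log L)^{d-1}\log^2L.\tag{6}$$

*Proof:* Put $e(\ell)=\ell^{-d}\mathbb EH([0,\ell)^d)$. Applying (3) with $k=2$ and with $2^{dj}L$ in place of $L$ gives
$$\ell^d\,|e(2^j\ell)-e(2^{j-1}\ell)|\le Cj^22^{-j}(\ell+\log L)^{d-1}\log^2L,\qquad j\ge1 .$$
So $e(2^j\ell)$ converges, and (6) holds with its limit in place of $\sigma_\rho(\phi)$.

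This limit does not depend on $\ell$. For large $\ell$, let $b$ be the largest power of two below $\sqrt\ell$, and cut $[0,\ell)^d$ along the grid of mesh $b$. The incomplete boxes have total volume at most $db\ell^{d-1}$. For fixed $\rho$ and $\phi$, (3) then gives $e(\ell)-e(b)=O(\ell^{-1/2}\log^2\ell)$. Hence $e(\ell)$ converges as $\ell\to\infty$.

By (4), $n^{-d}\mathbb E\operatorname{Tr}\phi(T_X)$ has the same limit. The mean eigenvalue distributions of $T_X$ have first moment $\rho$, so they are tight. Ramps determine a probability measure on $[0,\infty)$, so these distributions converge. Finally, (5) follows from (F1) by superposing Poisson processes. ∎

**Lemma A.3.** *Let $X$ be Poisson on $[0,n)^d$ with intensity $f(y/n)/\beta_n$, where $\int f\le1$ and $1/A\le\beta_n\le A$. Let $\mathcal P$ be as in Theorem 5.2 and $\phi\in\mathcal T_{n^B}$. Then*
$$\Big|n^{-d}\,\mathbb E\operatorname{Tr}\phi(T_X)-\int\sigma_{f(x)/\beta_n}(\phi)\,dx\Big|\le C_{d,A,B}\Big(\frac{w(\mathcal P)\log^2n}n+\|f-f_{\mathcal P}\|_1\Big).\tag{7}$$

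*Proof:* By (F1) and (5), replacing $f$ by $f_{\mathcal P}$ changes each term on the left by at most $2A\|f-f_{\mathcal P}\|_1$. Take $L=\max(n^B,m,n)$. Apply (4), then (3) at each dyadic split leading to $\mathcal P$, and then (6) on each final cube. After division by $n^d$, a cube of side $a$ in $\mathcal H$ costs $O(a^{d-1}n^{-1}\log^2n)$. Splitting such a cube increases $w$ by exactly $a^{d-1}$. The sum of $a^{d-1}$ over all split and final cubes is therefore at most $2w(\mathcal P)$. ∎

## Appendix B: Proof of Theorem 5.1

*Part (i).* Fix a ramp $\phi\in\mathcal T_L$ and pass to the Poisson sample. Write $T_X=T_{ac}+T_s$ according to the decomposition of $\mu$. Split $T_s$ at the eigenvalue 1. The effect of the upper part is bounded through its rank, and that of the lower part through its trace. Thus
$$|\operatorname{Tr}\phi(T_X)-\operatorname{Tr}\phi(T_{ac})|\le L\operatorname{Tr}\min(T_s,1).$$

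Let $\mathcal K_n(x)=n^d|u_0^Hu_{nx}|^2$ be the Fejér kernel. We use $\int u_yu_y^H\,dy=I$ and Jensen's inequality, as in the Berezin–Lieb inequality, to get
$$n^{-d}\,\mathbb E\operatorname{Tr}\min(T_s,1)\le\int_{\mathcal H}\min\big(1,\beta_n^{-1}\mathcal K_n*\mu_s\big)\,dx .$$
This tends to zero. Indeed, all but mass $\delta$ of $\mu_s$ lies on a compact null set. That set has an open neighborhood of volume less than $\delta$, outside which its contribution to $\mathcal K_n*\mu_s$ has integral tending to zero. The upper limit is thus at most $\delta+\delta/\beta$.

Apply (7) to $T_{ac}$, letting $n\to\infty$ and then refining $\mathcal P$. With (5), the mean of $n^{-d}\operatorname{Tr}\phi(T_X)$ tends to $\int\sigma_{f(x)/\beta}(\phi)\,dx$. By (F2) and the Borel–Cantelli lemma, the original sample has this limit almost surely. Using all ramps with rational endpoints proves (i).

*Part (ii).* Let $W_n$ have entries $e^{-2\pi i\xi\cdot x_q}$, with a Poisson number, of mean $\rho n^d$, of uniform points $x_q$. The mean eigenvalue distribution of $n^{-d}W_nW_n^H$ tends to $\sigma_\rho$.

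Fix $a>1$ and let $n'=\lfloor a^{1/d}n\rfloor$. We can realize $W_n$ as a submatrix of $W_{n'}$, by deleting $n'^d-n^d$ rows and, on average, $\rho(n'^d-n^d)$ columns. Each deletion lowers the number of squared singular values above $tn^d$ by at most one. Divide by $n^d$ and let $n\to\infty$. If $t$ and $t/a$ are not atoms of $\sigma_\rho$, we obtain
$$a\,\sigma_\rho((t/a,\infty))\le\sigma_\rho((t,\infty))+(1+\rho)(a-1).$$

Hence $\sigma_\rho((s,t])\le(1+\rho)(t-s)/s$ for all $0<s<t$ outside a countable set. So $\sigma_\rho$ has a density on $(0,\infty)$ satisfying
$$q_\rho(t)\le(1+\rho)/t.\tag{8}$$
Taking upper limits of difference quotients makes $q$ jointly measurable. Since $\sigma_0=\delta_0$, Fubini's theorem gives $p_{\beta,f}(z)=\int_{\mathcal A}\beta^{-1}q_{f(x)/\beta}(z/\beta)\,dx$. This yields both the identity and the bound.

*Part (iii).* We show that moving a few points changes a spectral statistic by a fixed amount, which forces spectral mass on the support of its derivative.

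Fix $\rho,\delta>0$ and an integer $R\ge1$. Let $\psi:\mathbb R\to[0,1]$ be continuous and supported in $[0,R]$, with $\int\psi\ge\delta$. Put $\Phi(t)=\int_0^t\psi$ and $\Psi(X)=\operatorname{Tr}\Phi(T_X)$. Constants below depend only on $d,\rho,\delta,R$. Since $\|\partial u_y/\partial y_a\|\le2\pi$,
$$|\nabla_y\Psi(X)|\le4\pi\sqrt d\,\|\psi(T_X)u_y\|\le4\pi\sqrt d,\qquad y\in X.\tag{9}$$

Let $X$ be Poisson of intensity $\rho$ on the torus of side $n$, and let $Q=[-\ell/2,\ell/2)^d$ with $4\le\ell<n$. Put $X_0=X\setminus Q$ and $T_0=T_{X_0}$. For $Y\in Q^{2R}$, let $G(Y)=\mathbb E\Psi(X_0\cup Y)$.

The vectors $u_0$ and $u_{e_1}$ are orthonormal. Let $\Pi$ be the projection onto their span. If $u$ is either of them, then
$$\mathbb E\|T_0u\|^2\le(\rho+\rho^2)\int_{Q^c}|u_y^Hu|^2dy\le C/\ell .$$
Here we used $\int_{Q^c}u_yu_y^H\,dy\le I$, and $|D_n(v)|\le1/(2|v|)$ for $|v|\le n/2$. The matrix $T'=(I-\Pi)T_0(I-\Pi)$ differs from $T_0$ in trace norm by at most $\theta=2(\|T_0u_0\|+\|T_0u_{e_1}\|)$. Fix $\ell$ so that $\mathbb E\theta\le\delta/4$.

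Let $Y_1$ consist of $2R$ copies of $0$. Let $Y_2$ consist of $R$ copies of $0$ and $R$ copies of $e_1$. Adding $Y_1$ is a rank-one perturbation, so
$$\Psi(X_0\cup Y_1)\le\Psi(X_0)+\Phi(R).$$
Adding $Y_2$ adds $R\Pi$, and $\operatorname{Tr}\Phi(T'+R\Pi)=\operatorname{Tr}\Phi(T')+2\Phi(R)$. Since $\operatorname{Tr}\Phi$ is 1-Lipschitz in trace norm,
$$\Psi(X_0\cup Y_2)\ge\Psi(X_0)+2\Phi(R)-2\theta .$$
Thus $G(Y_2)-G(Y_1)\ge\delta/2$. By (9), $G$ has a bounded Lipschitz constant. For uniform $Y\in Q^{2R}$, it follows that
$$\operatorname{Var}G(Y)\ge c>0.\tag{10}$$

The event $|X\cap Q|=2R$ has a fixed positive probability and is independent of $X_0$. The Poincaré inequality on $Q^{2R}$, Jensen's inequality, (9) and translation invariance give
$$c'\le\mathbb E\sum_{y\in X\cap Q}\|\psi(T_X)u_y\|^2=\frac{\ell^d}{n^d}\,\mathbb E\operatorname{Tr}\big(T_X\psi(T_X)^2\big)\le\frac{R\ell^d}{n^d}\,\mathbb E\operatorname{Tr}\psi(T_X).$$
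Hence $\sigma_\rho(\psi)\ge c''>0$, uniformly in $\psi$. Let $\psi$ decrease to the indicator of a compact subset of $(0,R)$ of Lebesgue measure $\delta$. That set then has positive $\sigma_\rho$-mass. So $q_\rho>0$ almost everywhere, and Fubini's theorem gives (iii). ∎

## Appendix C: Proof of Theorem 5.2 and Corollary 5.1

*Theorem 5.2.* Put $\eta=n^{-A-2}$. Let $\phi_j$ be the ramp on $[j\eta,(j+1)\eta]$, for $0\le j\le n^d/\eta+1$. Apply (7) and (F2) to the functions $\phi_j(\beta_n\,\cdot)$, with $u=C\sqrt{m\log n}$. A union bound gives the stated estimate for all $|\nu_n(\phi_j)-\nu(\phi_j)|$.

For $n^{-A}\le z\le n^d$, the indicator of $(z,\infty)$ lies between two of these ramps that agree outside $[z-2\eta,z+2\eta]$. By Theorem 5.1(ii), this interval has $\nu$-mass $O(n^{-2})$. For $z>n^d$, we have $F_n(z)=1$ because $\operatorname{Tr}VV^H=n^d$, and $1-F(z)\le n^{-d}$ by Markov's inequality. ∎

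*Upper bounds in Corollary 5.1.* For piecewise constant $f$, keep splitting the cubes that meet the exceptional set until their side is below $2(\log n)/n$. Then $w(\mathcal P)=O(\log n)$ and $\|f-f_{\mathcal P}\|_1=O(n^{-1}\log n)$.

For $f$ of bounded variation, use $k^d$ equal cubes with $k\asymp\sqrt n/\log n$. Then $w(\mathcal P)=k$, and the $L^1$ Poincaré inequality gives $\|f-f_{\mathcal P}\|_1=O(1/k)$.

*Lower bound.* Let $f$ be bounded, and write $M_p$ for the $p$-th moment. We first check that $\mathbb EM_p(\nu_n)\le C_p$.

For Poisson points of constant intensity $\rho$, expand $\mathbb E\operatorname{Tr}T_X^p$ over partitions as in [2]. A partition with $k$ blocks imposes $k-1$ independent linear conditions on $p$ frequency vectors. It therefore contributes at most $(\rho n^d)^kn^{-dp}n^{d(p-k+1)}=\rho^kn^d$. Adding points increases $\operatorname{Tr}T_X^p$. A Poisson process of intensity $A\|f\|_\infty$ can be coupled to contain the sample on an event of probability at least $1/2$ that is independent of the sample. The moment bound follows, and it passes to $\nu$ by Fatou's lemma.

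Now $M_2(\nu_n)=\beta_n+m^{-2}\sum_{q\ne q'}\mathcal K_n(x_q-x_{q'})$, so
$$\mathbb EM_2(\nu_n)=\beta_n+\Big(1-\frac1m\Big)\sum_{\xi\in\mathbb Z^d}|\hat f(\xi)|^2\prod_a\Big(1-\frac{|\xi_a|}n\Big)_+ .$$
By uniform integrability, $M_2(\nu_{\beta,f})=\beta+\|f\|_2^2$ for every $\beta$. If $f$ is not uniform, the bias $M_2(\nu)-\mathbb EM_2(\nu_n)$ is thus at least $c/n$.

Overlapping pairs have nonnegative covariance, so $\operatorname{Var}M_2(\nu_n)\ge cm^{-2}\operatorname{Var}\mathcal K_n(x_1-x_2)$. Two points share a cell of the grid of mesh $1/(2n)$ with probability at least $(2n)^{-d}$, and then $\mathcal K_n\ge cn^d$. Since $\mathbb E\mathcal K_n(x_1-x_2)\le\|f\|_2^2$, we get $\operatorname{Var}M_2(\nu_n)\ge cn^{-d}$ for large $n$. Altogether,
$$\|M_2(\nu_n)-M_2(\nu)\|_2\ge cn^{-\min(1,d/2)} .$$

On the other hand, for $R\ge1$ and $p>2$,
$$|M_2(\nu_n)-M_2(\nu)|\le n^{-2A}+R^2\Delta_n+R^{2-p}\big(M_p(\nu_n)+M_p(\nu)\big).$$
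Take $R=n^{\epsilon/2}$ and $p$ large. Then $\|\Delta_n\|_2\ge cn^{-\min(1,d/2)-\epsilon}$ for every $\epsilon>0$ and all large $n$. The matching upper bound follows from the first part, since the exceptional event contributes at most $n^{-A/2}\le n^{-d/2}$. ∎

## Appendix D: Proof of Theorem 5.3

Fix $B\ge2$. Let $J$ be an interval of length $\ell\ge2$, let $X$ be Poisson with intensity $\rho:J\to[0,B]$, and let $\phi\in\mathcal T_{\ell^B}$. Write $H=H(J)$. Constants in the two lemmas depend only on $B$.

**Lemma D.1.** *For $u\ge\log\ell$, with probability at least $1-e^{-u}$,*
$$|\sqrt H-\sqrt{\mathbb EH}|\le C\sqrt u\,\log^2\ell .$$

*Proof:* Let $L=2^{j_*}$ be the least power of two above $\max(\ell^B,B^2\ell^2)$. Split $J$ successively into halves of equal expected point count, down to level $j_*$. Each bottom interval has expected count $\kappa\le L^{-1/2}$.

Keep only the leftmost point in each bottom interval, and let $\hat H$ be the functional of the thinned process. The number $Z$ of discarded points satisfies $\mathbb Ee^Z\le(1+5\kappa^2)^L\le e^5$, and $|H-\hat H(J)|\le2Z$. At most $L$ points remain. By (3), every split of a subinterval therefore satisfies
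$$|\hat H(Q)-\hat H(Q')-\hat H(Q'')|\le r,$$
for a deterministic $r$ with $1\le r\le C\log^2\ell$.

Call $Q$ *heavy* if $\hat H(Q)>3r$. Suppose level $j$ has $b_j$ heavy intervals. Cutting $J$ at their endpoints takes at most $2b_j$ splits. Since $\hat H\ge0$, we get $\hat H(J)\ge3rb_j-2rb_j$. Hence
$$\mathbb Eb_j\le\mathbb E\hat H(J)/r.\tag{11}$$

Put $Y(Q)=(\hat H(Q)-3r)_+$. If $Q',Q''$ are the children of $Q$, put $\zeta(Q)=Y(Q)-Y(Q')-Y(Q'')$. Since $Y=0$ on the bottom level,
$$Y(J)=\sum_{j<j_*}\ \sum_{Q\text{ on level }j}\zeta(Q).$$
On each level the $\zeta(Q)$ are independent and bounded by $7r$. Also, $\zeta(Q)=0$ unless $Q$ or one of its children is heavy. By (11), their second moments sum to at most $98r\,\mathbb E\hat H(J)$.

Apply Bernstein's inequality on each level, with $Cu$ in place of $u$ to allow for the union bound. Using $|Y(J)-\hat H(J)|\le3r$ and the bound on $Z$, we obtain
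$$|H-\mathbb EH|\le Cj_*\big(\sqrt{ru\,\mathbb EH}+ru\big)$$
with probability at least $1-e^{-u}$. If $\mathbb EH\ge ru$, divide by $\sqrt{\mathbb EH}$. Otherwise use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. ∎

**Lemma D.2.** *Let $\tilde\rho:J\to[0,B]$ be a step function with at most $k$ steps. Put $h=\int_J(\sqrt\rho-\sqrt{\tilde\rho})^2$ and $\Sigma=\int_J\sigma_{\rho(y)}(\phi)\,dy$. For $u\ge\log\ell$, with probability at least $1-e^{-u}$,*
$$|\sqrt H-\sqrt\Sigma|\le C\sqrt{u+k+h}\,\log^2\ell .$$

*Proof:* Apply Lemma D.1 under both intensities, with parameter $u'=h+\log\ell+2$. If the two resulting events were disjoint, the Cauchy–Schwarz inequality would bound the Hellinger affinity by $2e^{-u'/2}<e^{-h/2}$. This contradicts (F4). The events therefore intersect, and
$$\big|\sqrt{\mathbb E_\rho H}-\sqrt{\mathbb E_{\tilde\rho}H}\big|\le C\sqrt{h+\log\ell}\,\log^2\ell.\tag{12}$$

Let $\tilde\Sigma=\int_J\sigma_{\tilde\rho(y)}(\phi)\,dy$. By (3) and (6), $|\mathbb E_{\tilde\rho}H-\tilde\Sigma|\le Ck\log^2\ell$.

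Next, fix $y$ and apply (12) and (6) to the two constant intensities $\rho(y)$ and $\tilde\rho(y)$. This gives
$$\ell\Big(\sqrt{\sigma_{\rho(y)}(\phi)}-\sqrt{\sigma_{\tilde\rho(y)}(\phi)}\Big)^2\le C\Big(\ell\big(\sqrt{\rho(y)}-\sqrt{\tilde\rho(y)}\big)^2+\log\ell\Big)\log^4\ell .$$
Average over $y\in J$. By the triangle inequality in $L^2(J)$, the quantity $|\sqrt\Sigma-\sqrt{\tilde\Sigma}|$ also obeys the bound in (12). Combining these three estimates with Lemma D.1 proves the claim. ∎

To prove the theorem, take $J=[0,n)$, $\rho(y)=f(y/n)/\beta_n$ and $\tilde\rho(y)=g(y/n)/\beta_n$. Apply Lemma D.2 to all functions $(\phi_i-\phi_j)(\beta_n\,\cdot)$ with $i\le j$, where $\phi_j$ are the ramps of Appendix C. There are polynomially many of them. The choice $u=C_A\log n$ covers both the union bound and the conditioning on $|X|=m$.

For $I\subset[n^{-A},n]$, the indicator of $I$ lies between two such differences whose $\nu$-integrals differ by $O(n^{-2})$. The half-line $(n,\infty)$ contains no eigenvalue and has $\nu$-mass at most $1/n$. ∎

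## Appendix E: Proof of Theorem 5.4

Let $X$ be Poisson with intensity $\rho(y)=f(y/n)/\beta_n$ on $[0,n)$ and zero elsewhere. For $t>0$, let $N(Q,t)$ count the eigenvalues of $S[X\cap Q]$ above $t$. Put $N(Q,0)=|X\cap Q|$ and $N(t)=N([0,n),t)$. A bar over a random variable denotes centering under the Poisson law. Positive thresholds range over a fixed interval $[t_0,t_1]\subset(0,\infty)$, and $p\ge2$ is arbitrary but fixed.

*Step 1: reduction to independent blocks.* This step uses only bounds on the supremum and variation of $\sqrt\rho$. It therefore also applies to constant intensities, and to restrictions of $\rho$ to subintervals.

Let $|Q|=\ell\ge2$. Apply Lemma D.2 with $k\asymp\ell^{1/3}$, together with (8). The number of eigenvalues of $S[X\cap Q]$ in any subinterval of $[t_0/2,\infty)$ of length at most $1/\ell$ then has $L^p$ norm $O(\ell^{1/3}\log^4\ell)=O(\ell^{2/5})$. At this cost we may replace the threshold $t$ by a ramp on $[t,t+1/\ell]$. So (3) gives, for every split of $Q$,
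$$\|N(Q,t)-N(Q',t)-N(Q'',t)\|_p\le C\ell^{2/5}.$$

For a power of two $\ell\in[2,n]$, put $B_\ell(t)=\sum_jN([j\ell,(j+1)\ell),t)$. The splitting errors at one dyadic scale are independent. Applying (F3) at each scale above $\ell$ and summing, we get
$$\|\overline{N(t)}-\overline{B_\ell(t)}\|_p\le C\sqrt n\,\ell^{-1/10}.\tag{13}$$
If $1/n\le|t-s|\le1/2$, choose $\ell$ with $1/2<\ell|t-s|\le1$ and apply (F3) also to $B_\ell(t)-B_\ell(s)$. This gives
$$\|\overline{N(t)}-\overline{N(s)}\|_p\le C\sqrt n\,|t-s|^{1/10}.\tag{14}$$

For constant intensity $\rho$, let $c_\ell(\rho;s,t)=\ell^{-1}\operatorname{Cov}(N([0,\ell),s),N([0,\ell),t))$. By (13) and (F4), the limit
$$c(\rho;s,t)=\lim_{j\to\infty}c_{2^j}(\rho;s,t),\qquad s,t\ge0,\tag{15}$$
exists, uniformly for bounded $\rho$. Note that $c(\rho;0,0)=\rho$.

*Step 2: the bias.* We claim that
$$\mathbb EN(t)=\int_0^n\sigma_{\rho(y)}((t,\infty))\,dy+O(n^{3/7}\log^2n).\tag{16}$$
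By Step 1 and (8), we may use a ramp $\phi$ of width $1/n$ instead of the threshold $t$. Put $k=n^{3/7}$. Partition $[0,n)$ at integers into $O(k)$ intervals of two kinds: unit intervals, and intervals of length at most $n/k$ on which $\sqrt\rho$ oscillates by at most $1/k$. For this, isolate the unit intervals where the cumulative variation crosses a multiple of $1/k$, and subdivide the rest. The cuts cost $O(k\log^2n)$ by (3), and the unit intervals contribute $O(k)$.

Let $Q$ be an interval of the second kind, of length $\ell$. By (4), at cost $O(\log^2n)$ we may replace $H(Q)$ by $\Psi=\operatorname{Tr}\phi(T_{X\cap Q})$, where $T$ is now built with $\ell$ harmonics. This functional is invariant under rotations of $Q$, viewed as a circle.

Let $\rho_*=\sup_Q\rho$, which we may assume positive, and let $\mathbb E_*$ refer to this constant intensity. Consider an intensity $\rho'=\rho_*(1+g)$ with values in $[\inf_Q\rho,\rho_*]$. Then $\chi=\rho_*\int_Qg^2\le4\ell/k^2=o(1)$. Its likelihood ratio, and the linear part of that ratio, are
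$$\Lambda=e^{-\rho_*\int g}\prod_{y\in X\cap Q}(1+g(y)),\qquad\Lambda_1=\sum_{y\in X\cap Q}g(y)-\rho_*\!\int g .$$
They satisfy $\mathbb E_*(\Lambda-1-\Lambda_1)^2=e^\chi-1-\chi=O(\chi^2)$. By rotation invariance, $\kappa=\mathbb E_*\mathsf D_y\Psi$ does not depend on $y$. By (F4), $\operatorname{Var}_*\Psi=O(\ell)$, and the Cauchy–Schwarz inequality gives
$$\mathbb E_{\rho'}\Psi=\mathbb E_*\Psi+\kappa\int_Q(\rho'-\rho_*)+O(\ell^{3/2}k^{-2}).$$
The error is $O(1)$, because $\ell\le n^{4/7}$.

Use this expansion once with $\rho'=\rho$. Use it again with each constant $\rho'\equiv\rho(y)$, and average over $y\in Q$. The linear terms coincide, so (4) and (6) give
$$\mathbb E_\rho\Psi=\frac1\ell\int_Q\mathbb E_{\rho(y)}\Psi\,dy+O(1)=\int_Q\sigma_{\rho(y)}(\phi)\,dy+O(\log^2n).$$
Summing over $Q$ proves (16).

*Step 3: fixed sample size and tightness.* Let $N_T(t)$ count the eigenvalues of $T_X$ above $t$, and put
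$$Z_n(t)=n^{-1/2}\Big(N_T(t)-\int_0^n\sigma_{\rho(y)}((t,\infty))\,dy\Big).$$
Given $|X|=m$, the process in the theorem is $-Z_n(z/\beta_n)$.

Split $[0,n)$ into intervals $U_1,U_2$, each of expected count $m/2$. Sandwich the threshold between two ramps and use Lemma A.1 and Step 1. This shows that $N_T(t)-N(U_1,t)-N(U_2,t)$ is $O(n^{2/5})$ in every $L^p$. Conditioning multiplies $L^p$ norms by $O(n^{1/(2p)})$. Taking $p\ge10$ and using (16), we have under the conditioned law
$$\sqrt n\,Z_n(t)=\overline{N(U_1,t)}+\overline{N(U_2,t)}+O_{L^p}(n^{9/20}).$$

The conditioned law of $X\cap U_i$ has density
$$\frac{\mathbb P(\operatorname{Poi}(m/2)=m-|X\cap U_i|)}{\mathbb P(\operatorname{Poi}(m)=m)}\le C$$
with respect to its Poisson law. So (13) and (14) transfer to each half. Under the conditioned law, we obtain
$$\limsup_n\|Z_n(t)-n^{-1/2}\overline{B_\ell(t)}\|_2\le C\ell^{-1/10},\tag{17}$$
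and $\|Z_n(t)-Z_n(s)\|_p\le C|t-s|^{1/20}$ for $1/n\le|t-s|\le1/2$.

Take $p>20$. By Kolmogorov's criterion, the linear interpolations of $Z_n$ on a grid of mesh $1/n$ are tight in the space of continuous functions. The function $N_T$ is monotone, and by (8) its centering varies by $O(1)$ between grid points. Hence $Z_n$ is uniformly close to its interpolation, in probability.

*Step 4: the Gaussian limit.* Fix $\ell$. The summands of $B_\ell$ are independent and bounded by the block point counts. Since $f$ is continuous almost everywhere,
$$n^{-1}\operatorname{Cov}(B_\ell(s),B_\ell(t))\to\int_0^1c_\ell(f(x)/\beta;s,t)\,dx .$$
Lyapunov's theorem gives joint asymptotic normality of finitely many $B_\ell(t_i)$ together with $M=|X|=B_\ell(0)$.

Let $W=\sum_QW_Q$ be a linear combination of the $\overline{B_\ell(t_i)}$, written as a sum over blocks. Fourier inversion gives
$$\mathbb E\big[e^{iW/\sqrt n}\,\big|\,M=m\big]=\frac{\int\mathbb Ee^{i(W+v\overline M)/\sqrt n}\,dv}{\int\mathbb Ee^{iv\overline M/\sqrt n}\,dv},$$
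with both integrals over $|v|\le\pi\sqrt n$. Let $\varphi_Q(v)$ be the factor of block $Q$ in the numerator. Symmetrize, use $2\sin^2(a+b)\ge\sin^2a-2b^2$, and keep the event that two independent block counts differ by one. This yields
$$1-|\varphi_Q(v)|^2\ge\big(c\,v^2\,\mathbb E|X\cap Q|-C\big)/n .$$
The integrands are thus bounded by $Ce^{-cv^2}$. By dominated convergence, the conditioned limit is the Gaussian limit conditioned on its $M$-coordinate being zero. Now let $\ell\to\infty$, using (15) and (17). Since $\bar c(0,0)=1/\beta$, we obtain the stated covariance.

*Step 5: nondegeneracy.* Let $Z$ be the limit of $Z_n$. Take $\psi$, $\Psi$ and $G$ as in Appendix B, with $\psi$ supported in a given interval. By Step 4, (4) and (15), for some $a\in\mathbb R$,
$$\operatorname{Var}\int\psi(t)Z(t)\,dt=\int_0^1v(f(x)/\beta)\,dx,\qquad v(\rho)=\lim_{n=2^j\to\infty}n^{-1}\operatorname{Var}_\rho(\Psi-aM).$$

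Fix $\rho>0$, and take $\lfloor n/\ell\rfloor$ disjoint translates of the interval $Q$ of Appendix B. The centered conditional expectations of $\Psi-aM$ given the points in these translates are orthogonal projections onto mutually orthogonal subspaces. Each has variance at least $\mathbb P(|X\cap Q|=2R)\operatorname{Var}G$. By (10), $v(\rho)>0$. The variance above is therefore positive. ∎
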